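# Checkpoints Forget, Pairs Remember: The Minimax Regret of Black-Box Personalized Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that predict on data streams often meet the same few tasks, at different times or on different devices. A common way to avoid relearning these tasks is to store checkpoints of a fine-tuned model and combine them. This paper determines what any such method can guarantee when fine-tuning is a black box with regret $\sqrt{\kappa H}$ on $H$ steps. Suppose that $n$ predictions fall into $S$ segments served by $m$ recurring models. With $Q$ calls to a learner trained on averages of single-sample losses, the minimax regret is $\Theta\big(\min\{n,\sqrt{n\kappa(m+S\ln m/\ln Q)}\}\big)$. Polynomially many checkpoints therefore save only a logarithmic factor over relearning. If a training loss may couple two samples of the same client, polylogarithmically many copies of the learner achieve $\tilde O(\sqrt{mnS}+\sqrt m\,n^{3/4}\kappa^{1/4})$, so the cost of a segment no longer depends on $\kappa$. For losses that couple $c$ samples, the minimax regret is determined up to polylogarithmic factors for every $c$ and $m$. The model class is arbitrary, and the lower bounds need no complexity assumption.

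## 1 Introduction

Personalized federated learning aims to learn each task once. A task mastered by one client should be cheap for the next, and a task mastered earlier should be cheap when it returns. Online, nobody announces which clients or periods share a task.

Ghari and Shen [11] raise both difficulties. They observe that the regret bound of federated gradient descent is no better than that of local training, and that non-convex models forget during online fine-tuning. Their algorithm, Fed-POE, stores snapshots of the federated model and lets each client form an ensemble from them. Its guarantee for non-convex models compares a client with the best model that the algorithm itself produced. This leaves open whether stored models can accumulate what is learned about a task across visits and clients.

To study this question, suppose that fine-tuning works on a single task, with regret $\sqrt{\kappa H}$ on $H$ steps. Here $\kappa$ measures the complexity of the model. Relearning on each of $S$ segments gives regret about $\sqrt{nS\kappa}$. Running copies for every assignment of segments to $m$ tasks gives $\tilde O(\sqrt{n(m\kappa+S)})$, but takes exponentially many copies [14].

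This paper determines what lies between these extremes. The decisive resource is the number $c$ of samples on which one term of the training loss may depend jointly. Ordinary minibatch training has $c=1$, whatever the batch size. The contributions are the following.

- For $c=1$, the trade-off between computation and regret is found up to constant factors (Theorem 1). The lower bound covers arbitrary checkpointing, branching, replay, relabeling and ensembling.
- For $c\ge2$, a new algorithm, Fed-MAG, removes the product $S\kappa$ from the regret without storing any checkpoint (Theorem 2).
- Fed-MAG is optimal among black-box algorithms, up to polylogarithmic factors, jointly in $n,S,m,\kappa$ and $c$ (Theorem 3).

For two recurring models and segments of average length $L_0=n/S$, the results read as follows.

| Training loss | Minimax regret per prediction, capped at 1 |
|---|---|
| Single samples, $Q$ calls | $\Theta\big(\sqrt{\kappa/n}+\sqrt{\kappa/(L_0\ln Q)}\big)$ |
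| $c\ge2$ samples | $\tilde\Theta\big(\min\{\sqrt{\kappa/L_0},\ L_0^{-1/2}+\sqrt{\kappa/n}+(\kappa/(cn))^{1/4}\}\big)$ |

In particular, if $L_0\le\kappa/\ln Q$, single-sample training has linear worst-case regret, however often the two tasks recur. With pairs, the regret per prediction is $\tilde O(L_0^{-1/2}+(\kappa/n)^{1/4})$.

## 2 Related Works

**Collaboration in Online Federated Learning.** When clients predict simultaneously and receive gradients, collaboration does not improve worst-case convex regret [20]. It does help when clients can evaluate only a few candidate models [18], or when distributions vary mildly over time [23]. These works compare with one common model.

**Long-Term Memory and Unknown Groups.** For finite classes, efficient algorithms pay for each recurring expert only once [2, 17, 27], and compete on every subset of users [5]. Christiano [5] and Zheng et al. [27] attach a gate to each expert, which is a precursor of the gates used here. Their algorithms enumerate the class. Herbster, Pasteris and Tse [14] introduce the multitask switching benchmark adopted below and give an efficient algorithm for kernel classes. Assos, Brahmbhatt and Hazan [1] study recurring comparators in online convex optimization, including conditional hardness. For an arbitrary class accessed through a learner, the standard efficient reductions [8, 12] pay its regret on every segment.

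Products of samples from one batch, and their higher moments, are used for linear regression under distributional assumptions in [9, 16]. Fed-MAG brings that idea to arbitrary classes and adversarial data.

**Oracle Lower Bounds.** Limits on black-box methods are known for optimization oracles [13], parallel boosting [15] and proper reductions for multicalibration [6]. The proof here combines backward induction in the style of [7, 22] with moment matching as in [10]. Its main new step constructs a valid learner whose answers reveal nothing about its hypothesis class.

## 3 Preliminaries

This section defines the prediction problem and the black box. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Online Prediction with Recurring Models

There are $N$ clients, each making $T$ predictions, and $n=NT$. As in [5, 14], clients are served one at a time in an arbitrary order. At step $t$ the active client receives $x_t\in\mathcal X$, predicts $\hat y_t\in[-1,1]$ and observes a loss function $\ell_t$. The model class is any set $\mathcal F$ of functions from $\mathcal X$ to $[-1,1]$.

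A sequence $f_1,\dots,f_n\in\mathcal F$ is *admissible* if it takes at most $m$ values and the clients' streams can be cut into at most $S$ segments in total, on each of which it is constant. The regret is

$$R=\max_{\text{admissible }(f_t)}\ \sum_{t=1}^n\big[\ell_t(\hat y_t)-\ell_t(f_t(x_t))\big].$$

The case $S=N$ is collaboration within unknown clusters. The case $N=1$ is the problem of forgetting.

### 3.2 Fine-Tuning as a Black Box

An *atom* is a functional $f\mapsto\psi(f(x'_1),\dots,f(x'_j))$, where $j\le c$, the inputs $x'_1,\dots,x'_j$ are listed, and $\psi$ takes values in $[-1,1]$. A *$c$-local functional* is a finite convex combination of atoms.

A *history* is a sequence $(\varphi_1,g_1),\dots,(\varphi_H,g_H)$ of $c$-local functionals and numbers $g_j\in[-1,1]$. A *base learner* maps a history and a new functional to an output in $[-1,1]$. Let $o_j$ be its output on $\varphi_j$ after the first $j-1$ entries. The following assumptions are used.

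**A1.** Each $\ell_t$ is convex and 1-Lipschitz on $[-1,1]$.

**A2.** For every history and every $f\in\mathcal F$, $\ \sum_{j\le H}g_j(\varphi_j(f)-o_j)\le\sqrt{\kappa H}$.

**A3.** $N,T,S$ are powers of two, $N\le S\le n$ and $2\le m\le S$. Moreover, $Q\ge n^5$ and $\kappa\ge C_0\ln^5Q$ for a sufficiently large absolute constant $C_0$.

Convexity in A1 concerns the prediction. No convexity in model parameters is assumed.

A *black-box algorithm* holds opaque states of the base learner, starting from the empty history. A call either requests a state's output on a functional, or appends a pair $(\varphi,g)$ to a state to create a new one. Every old state remains available as a checkpoint. The algorithm has no other access to $\mathcal F$. It may randomize, pool all observed data, and use unlimited additional computation.

Let $R^*(c,Q)$ be the minimax expected regret of algorithms that make at most $Q$ calls. The worst case is over classes, base learners, client orders and data satisfying A1 and A2.

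With scalar predictions, Fed-POE is an algorithm of this form with $c=1$ and gradient ascent on $g\varphi$ as the base learner. Each of its updates is a step on a weighted average of single predictions. Averaging one-step client updates equals one step on the pooled batch, and stored models are only evaluated.

## 4 Personalized Black-Box Methods

Both methods in this section use the same rule to combine copies of the base learner. They differ in how the copies are trained.

### 4.1 Ensembles of Checkpoints

For each $L\in\{1,2,4,\dots,T\}$, cut every client's stream into consecutive *blocks* of length $L$. The *members* of the ensemble are all blocks and a collection of copies of the base learner. A block is awake on its own steps, and a copy is awake on the steps assigned to it.

Let member $a$ be awake on $n_a$ steps, and let there be at most $e^\Lambda$ members. Set $\eta_a=\sqrt{2\Lambda/n_a}$ and initialize $w_a=1$. At step $t$, each awake copy reports $v_{a,t}\in[-1,1]$. The client computes

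$$y_t^\circ=\frac{\sum_{\text{awake copies}}w_a\tanh(\eta_a)\,v_{a,t}}{\sum_{\text{awake blocks}}w_a\tanh(\eta_a)},\qquad \hat y_t=\operatorname{clip}_{[-1,1]}(y_t^\circ).\tag{1}$$

Let $s_t=\operatorname{sign}(y^\circ_t-\hat y_t)\in\{-1,0,1\}$, and let $d_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$. For awake blocks set $v_{a,t}=-\hat y_t$. The client forms a residual and updates all awake members:

$$r_t=-\frac{d_t+s_t}{2},\qquad w_a\leftarrow w_a\,\frac{\exp(\eta_ar_tv_{a,t})}{\cosh\eta_a}.\tag{2}$$

A *plain copy* reports its output on $\varphi_t(f)=f(x_t)$ and is then updated with $(\varphi_t,r_t)$. The natural use of many checkpoints is to give each small set of blocks its own plain copy, so that some copies see only one task. The first theorem shows that this is optimal.

**Theorem 1.** *Under A1–A3,*

$$R^*(1,Q)=\Theta\left(\min\left\{n,\ \sqrt{n\kappa\Big(m+\frac{S\ln m}{\ln Q}\Big)}\right\}\right),$$

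*with absolute constants. The lower bound holds for every fixed order of clients, and hence also when clients predict simultaneously.*

Appendix B proves the upper bound, and Appendix D proves the lower bound. In effect, only about $\log_mQ$ segments can share the cost of learning a model. Thus no analysis based on A2 alone can show that Fed-POE, or an extension with polynomially many checkpoints, gains more than a logarithmic factor over relearning.

### 4.2 Gated Fine-Tuning

Consider two tasks, $f$ and $-f$. Their single-sample signals cancel unless the algorithm guesses the task of each segment. The product $r_sf(x_s)\cdot r_tf(x_t)$ of two signals from one segment does not change when both signs flip. Summing these products gives a square, up to diagonal terms, so evidence from different segments adds up without any guessing.

Using more samples amplifies this signal. For odd $k$, define

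$$M_k(u)=\mathbb E\operatorname{sign}(\zeta_1+\dots+\zeta_k),$$

where the $\zeta_j$ are independent signs with mean $u$. Let $t$ be the $j$-th step of its block $J$ of length $L$. For an integer $q\ge1$, set

$$\varphi_t(f)=f(x_t)\,M_k\Big(\frac1L\sum_{s\in J,\,s<t}r_sf(x_s)\Big)^{2q-1},\qquad \omega_t=\Big(1+\frac1L\Big)^{-j}.\tag{3}$$

This functional is $((2q-1)k+1)$-local. To see this, draw $k$ positions of $J$ independently and uniformly. Assign the value $r_sf(x_s)$ to a past position and $0$ to any other. The multilinear extension of majority, evaluated at these values, lies in $[-1,1]$ and has the required mean. Multiply $2q-1$ independent draws and $f(x_t)$. For $k=q=1$, (3) is an average over pairs.

**Algorithm 1. Fed-MAG: Federated Learning with Majority Gates**

1. Give each block its own plain copy, held by its client.
2. Keep on the server one shared copy for each triple $(L,k,q)$. Here $L$ is a block length, $k\in\{1,3,7,15,\dots\}$, $k\le T$, $1\le q\le\log_2n$ and $(2q-1)k+1\le c$. Shared copies are always awake. Set $\Lambda=\ln(7n^2)$.
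3. At step $t$, the active client downloads the shared copies and their weights. Each reports $\omega_t$ times its output on (3).
4. The client predicts by (1), applies (2), and updates its awake plain copies.
5. The client updates each shared copy with $(\varphi_t,\omega_tr_t)$ and uploads the copies and weights.

To state the guarantee, let $U=m\sqrt{n\kappa}$ and $V=n/\sqrt c$, and define

$$\rho_q=m^{\frac1{2q}}\sqrt{nS}+U+V^{1-\frac1{2q}}U^{\frac1{2q}},\qquad \mathcal R_c(\kappa)=\min\Big\{n,\ \sqrt{nS\kappa},\ \min_{1\le q\le c/2}\rho_q\Big\}.\tag{4}$$

The inner minimum is over integers and equals $\infty$ when $c=1$.

**Theorem 2.** *Under A1–A3, Fed-MAG satisfies $R\le C\,\mathcal R_c(\kappa)\ln^3n$ on every data sequence. It is deterministic and does not use $S$, $m$ or $\kappa$.*

Appendix C contains the proof. Taking $q=1$ gives the bound for pairs stated in the abstract. For fixed $m$, taking $c\ge\max\{2,\,n\kappa/(S+\kappa)^2\}$ gives $\tilde O(\sqrt{n(S+\kappa)})$, the rate of exhaustive enumeration.

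**Efficiency of Fed-MAG.** The algorithm makes $O(\ln^3n)$ calls per step and never restores an earlier state. Each functional involves only the active client's samples.

A learner that accepts only atoms also suffices. Estimate its mean output from $n$ independent atoms, and update it on a fresh atom drawn after $g$ is chosen. For fixed $f$ and $H\le n$, A2 then holds in expectation with an extra $H/\sqrt n\le\sqrt H$. The bounds in Appendix C are concave in the learner's regret, so Theorem 2 holds in expectation for data fixed in advance.

**Comparison of the Assumptions.** Theorem 2 needs A2 only for the functionals that Fed-MAG submits. Exponential weights on a finite class has $\kappa=O(\ln|\mathcal F|)$ for every $c$. For non-convex parametric models, follow-the-perturbed-leader with an offline optimization oracle has square-root regret for all Lipschitz losses [24], so its mean output is a base learner. Passing from single samples to pairs at most doubles the Lipschitz constant. In general, however, A2 is computationally stronger for $c=2$ than for $c=1$, as Theorems 1 and 2 together show.

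## 5 Optimality of Gated Fine-Tuning

The term $n^{3/4}\kappa^{1/4}$ is larger than the statistical cost of learning a model, and $U$ is linear in $m$. Neither can be avoided by choosing other functionals or adding checkpoints.

**Theorem 3.** *Under A1–A3, for every $c\ge1$,*

$$\frac{\mathcal R_c(\kappa)}{C\ln^2Q}\ \le\ R^*(c,Q)\ \le\ C\,\mathcal R_c(\kappa)\ln^3n .$$

*The lower bound holds for binary labels and the absolute loss.*

The upper bound is Theorem 2, and Appendix D proves the lower bound. In the hard instance the labels are fair coins, and on each segment one hidden model is slightly correlated with them. The base learner follows a rule that ignores the hidden models, and consults them only if its regret is about to violate A2. The proof shows that the algorithm is unlikely to cause this in $Q$ calls.

## 6 Conclusions

When fine-tuning is a black box trained on single samples, checkpoints give only a logarithmic saving, both across clients and across time. Coupling two samples of one client makes the cost of a segment independent of the model's complexity. Formula (4) gives the optimal regret for every coupling size, up to polylogarithmic factors.

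The results concern scalar predictions, and the upper bounds serve clients one at a time. The lower bounds do not restrict methods that exploit the weights or structure of a particular model. Whether gradient descent on a given network satisfies A2 is a separate question.

## Appendix A. Analysis of the Ensemble Rule

Rule (1)–(2) is a form of defensive forecasting [26].

**Lemma 1.** *For all $t$ and $z\in[-1,1]$, $\ \ell_t(\hat y_t)-\ell_t(z)\le2r_t(z-\hat y_t)$. For each member $a$, the sum of $r_tv_{a,t}$ over its awake steps is at most $\sqrt{2n_a\Lambda}$.*

*Proof.* By convexity,

$$\ell_t(\hat y_t)-\ell_t(z)\le-d_t(z-\hat y_t)=2r_t(z-\hat y_t)+s_t(z-\hat y_t).$$

The last term is nonpositive, because $s_t\ne0$ implies $\hat y_t=s_t$.

For $|x|\le1$ we have $e^{\eta x}\le\cosh\eta+x\sinh\eta$. Since $|r_t|\le1$, the total weight increases at step $t$ by at most $r_t\sum_{\text{awake}}w_a\tanh(\eta_a)v_{a,t}$. By (1), this sum is a positive multiple of $y_t^\circ-\hat y_t$. Also $r_ts_t\le0$. So the total weight never increases, and each $w_a\le e^\Lambda$. Taking logarithms and using $\ln\cosh\eta\le\eta^2/2$ gives

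$$\sum r_tv_{a,t}\le\Lambda/\eta_a+n_a\eta_a/2=\sqrt{2n_a\Lambda}.\qquad\square$$

Fix an admissible sequence. As in [8], split each segment into its maximal blocks of length at most $L_0=n/S$. A segment has at most two such blocks of each length below $L_0$, and there are only $S$ blocks of length $L_0$ in total. Hence the set $\mathcal J_L$ of blocks of length $L$ that are used has size at most $2S$.

Let $f_J$ be the comparator on a used block $J$, and define $B_J(f)=\sum_{t\in J}r_tf(x_t)$. By Lemma 1, the regret on $J$ is at most $2B_J(f_J)+2\sqrt{2L\Lambda}$. Summing gives

$$\sum_t\big[\ell_t(\hat y_t)-\ell_t(f_t(x_t))\big]\le2\sum_{L\le L_0}\sum_{J\in\mathcal J_L}B_J(f_J)+C\sqrt{nS\Lambda}.\tag{5}$$

In both applications $\Lambda\le\kappa$. If a plain copy $a$ is awake exactly on a set $\mathcal S$ of disjoint blocks, then A2 and Lemma 1 give, for every $f\in\mathcal F$,

$$\sum_{J\in\mathcal S}B_J(f)\le\sqrt{\kappa n_a}+\sqrt{2n_a\Lambda}\le3\sqrt{\kappa n_a}.\tag{6}$$

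## Appendix B. Proof of the Upper Bound in Theorem 1

Let $b=\lfloor\frac14\log_2Q\rfloor$. For each length $L=2^{-j}L_0$, set

$$k_j=\max\Big\{1,\Big\lfloor\frac b{j+\log_2(4m)}\Big\rfloor\Big\}.$$

Partition the $2^jS$ blocks of this length into groups of size $2^jmk_j$, the last possibly smaller. Create one plain copy for every nonempty set of at most $k_j$ blocks within a group.

If $k_j=1$, one copy at this length is awake per step. Otherwise at most $(e2^jm)^{k_j}\le2^b$ are awake. There are at most $T$ lengths, so the number of calls is at most $2nT2^b\le n^3Q^{1/4}\le Q$. The number of members is also at most $Q$, so take $\Lambda=\ln Q$.

Within each group, sort the blocks of $\mathcal J_L$ by comparator. Split those with a common comparator into as few sets of size at most $k_j$ as possible. There are at most $S/(mk_j)+1$ groups, so this produces at most $3S/k_j+m$ sets. Their total length is at most $2^{1-j}n$. By (6) and Cauchy–Schwarz,

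$$\sum_{J\in\mathcal J_L}B_J(f_J)\le3\sqrt{2^{1-j}n\kappa\,(3S/k_j+m)}.$$

Since $1/k_j\le2(j+\log_2(4m))/b$, the sum over $j$ is at most $C\sqrt{n\kappa(m+S\ln m/\ln Q)}$. The last term of (5) is absorbed because $\kappa\ge\ln^2Q$. Finally, A1 gives $R\le2n$. $\square$

## Appendix C. Proof of Theorem 2

Fed-MAG has fewer than $2n$ blocks, as many plain copies, and at most $(1+\log_2T)^2\log_2n\le3n^2$ shared copies. Its choice of $\Lambda$ is therefore valid, and it makes at most $n^5$ calls.

Applying (6) to each block in (5) gives $R\le C\sqrt{nS\kappa}$. Also $R\le2n$. It remains to compare $R$ with $\rho_q$.

It suffices to treat $q\le q_0=\log_2n$. Indeed, $m^{1/(2q_0)}\le\sqrt2$. The third term of $\rho_q$ increases with $q$ when $U\le V$, and is at most $U$ otherwise. Hence $\rho_{q_0}\le2\rho_q$ for $q>q_0$.

Fix $q\le\min\{q_0,c/2\}$ and put $\theta=1/(2q)$. For odd $k$, write $M=M_k$ and define the even, nonnegative function

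$$\Psi(u)=\int_0^uM(s)^{2q-1}\,ds.$$

**Lemma 2.** *Let $u_0=\min\{1,\sqrt{8q/k}\}$ and $K=k^{q-1/2}(5q)^{2q}L^{-q}$. For $u,u'\in[-1,1]$ with $|u'-u|\le1/L$,*

$$|u|\le4q\Psi(u)+u_0^{1-\theta}\big(4q\Psi(u)\big)^\theta,\tag{7}$$

$$L\Psi(u')\le\Big(1+\frac1L\Big)L\Psi(u)+L(u'-u)M(u)^{2q-1}+K.\tag{8}$$

*Proof.* By symmetry assume $u\ge0$. Differentiating the binomial tail gives $M'(u)=M'(0)(1-u^2)^{(k-1)/2}$. Here $M'(0)$ is the expected absolute value of a sum of $k$ fair signs, so it is at most $\sqrt k$. Thus $M$ is increasing and concave on $[0,1]$, with $M(0)=0$ and $M'\le\sqrt k$. Concavity gives $M(s)\ge sM(u)/u$ for $0<s\le u$, and therefore

$$\Psi(u)\ge\frac{u\,M(u)^{2q-1}}{2q}.\tag{9}$$

Chebyshev's inequality gives $1-M(u)\le2/(ku^2)$. Together with $M(1)=1$, this shows $M(u_0)^{2q-1}\ge1/2$. By concavity and (9),

$$\Psi(u)\ge\frac u{4q}\min\{u/u_0,1\}^{2q-1},$$

which implies (7).

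By Taylor's theorem, (8) follows if $\Psi''(z)/(2L)\le\Psi(u)+K$ for every $z$ between $u$ and $u'$. Note that $\Psi''=(2q-1)M^{2q-2}M'$.

If $u\le4q/\sqrt L$, then $|z|\le5q/\sqrt L$, so

$$\Psi''(z)\le2q\sqrt k\,(\sqrt k\,|z|)^{2q-2}\le2LK.$$

Otherwise $|z-u|\le u/(4q)$. Then $z\ge3u/4$, $M(z)\le(1+\frac1{4q})M(u)$ and $M'(z)\le M(z)/z$. Using (9),

$$\Psi''(z)\le\frac{8q\sqrt e}{3u}M(u)^{2q-1}\le\frac{9q^2\Psi(u)}{u^2}\le L\Psi(u).\qquad\square$$

Consider the shared copy $(L,k,q)$ and any $f\in\mathcal F$. Within each block, apply (8) to the partial sums of $r_tf(x_t)/L$. The middle term on the right of (8) is exactly $r_t\varphi_t(f)$. After multiplication by $\omega_t$ the inequalities telescope, and the final weight in a block is at least $1/3$. Thus

$$\frac13\sum_{J:\,|J|=L}L\,\Psi\Big(\frac{B_J(f)}L\Big)\le\sum_t\omega_tr_t\varphi_t(f)+nK\le3\sqrt{\kappa n}+nK.$$

The second inequality uses A2 and Lemma 1 for this copy. Summing over the at most $m$ comparators and using $\Psi\ge0$ gives

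$$Y:=\sum_{J\in\mathcal J_L}L\,\Psi\Big(\frac{B_J(f_J)}L\Big)\le9U+3mnK.$$

The total length of $\mathcal J_L$ is at most $n_L:=2SL\le2n$. By (7) and Hölder's inequality,

$$\sum_{J\in\mathcal J_L}B_J(f_J)\le Cq\Big[Y+\big(n_L/\sqrt k\big)^{1-\theta}Y^\theta\Big].\tag{10}$$

To choose $k$, set $A=5q\,(mn/n_L)^\theta/\sqrt L$. Then

$$mnK=n_Lk^{q-1/2}A^{2q},\qquad n_LA\le10q\,m^\theta\sqrt{nS}\,(SL/n)^{1/2-\theta}\le10q\,m^\theta\sqrt{nS}.$$

If $A\ge1$, the left side of (10) is trivially at most $n_L\le n_LA$.

Otherwise let $x=\min\{A^{-2},(c-1)/(2q-1)\}$, which lies in $[1,L]$. Fed-MAG has a copy with $x/3\le k\le x$. For this copy,

$$mnK\le n_LA,\qquad\big(n_L/\sqrt k\big)^{1-\theta}(mnK)^\theta=n_LA,\qquad n_L/\sqrt k\le C\big(n_LA+\sqrt q\,V\big).$$

Substitute these into (10), using $(n_LA)^{1-\theta}U^\theta\le n_LA+U$. In both cases,

$$\sum_{J\in\mathcal J_L}B_J(f_J)\le Cq^2\rho_q.$$

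There are at most $1+\log_2n$ lengths, so (5) gives $R\le C\rho_q\ln^3n$. $\square$

## Appendix D. Proofs of the Lower Bounds

Throughout this appendix, $L=n/S$ and $p=2\ln Q$. Segments are the $S$ blocks of length $L$. The labels $y_t$ are independent fair signs, and $\ell_t(z)=|z-y_t|=1-y_tz$. The symbol $|\cdot|$ also denotes the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### D.1 Standard Tools

The following published results are used, for $r\ge2$.

- **F1** [21]. A Euclidean martingale $X$ starting at zero, with $H$ increments of norm at most $s$, satisfies $\|X_H\|_r\le Cs\sqrt{rH}$.
- **F2** [3]. If a real martingale starts at zero and $G$ is the Euclidean norm of its increment sequence, then $\|G\|_r/(r-1)\le\|X_H\|_r\le(r-1)\|G\|_r$.
- **F3** [19]. A polynomial $P$ of degree $d$ in independent fair signs satisfies $\|P\|_r\le(r-1)^{d/2}\|P\|_2$.
- **F4** [25]. A sum of $j$ independent fair signs has expected absolute value at least $\sqrt{j/2}$.
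- **F5** [4]. Exponential weights on a finite class, with gains in $[-1,1]$ and tuned for horizon $H$, has regret at most $\sqrt{2H\ln|\mathcal F|}$ on every prefix. Restarting on epochs of lengths $1,2,4,\dots$ removes the need to know $H$, at a factor of at most $3.5$.

Two statistical bounds follow. In both, the base learner is exponential weights, so it is independent of the labels and $\mathbb E\,y_t\hat y_t=0$. Taking $\mathcal F=\{+1,-1\}$ and applying F4 on each segment gives

$$R^*(c,Q)\ge\sqrt{nS/2}\ge1.\tag{11}$$

Next, let $m'$ be the largest power of two at most $m$. Let $d$ be the largest power of two at most $\min\{\kappa/20,n/m'\}$. Take $\mathcal F$ to be all sign functions on $d$ inputs, so that A2 holds by F5. Divide the segments into $m'$ equal classes, and show each input equally often within each class. By F4,

$$R^*(c,Q)\ge\sqrt{nm'd/2}\ge\min\{n,\sqrt{nm\kappa}\}/C.\tag{12}$$

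### D.2 The Hard Instance

Serve the clients one after another, so that segments are consecutive in time. Draw the inputs $x_t$ independently and uniformly from $[0,1]$.

Fix $\varepsilon\in(0,1]$. With respect to the uniform measure on $\{\pm1\}^L$, define the densities

$$\pi_\pm(\xi)=\prod_t(1\pm\varepsilon\xi_t).$$

A third density $\pi_0$ will be chosen later.

Each segment $i$ independently draws a uniform index $\iota_i\in\mathbb Z_m$. For model $l\in\mathbb Z_m$, the segment has *type* $+$ if $\iota_i=l$, type $-$ if $\iota_i=l+1$, and type $0$ otherwise. Draw $\xi^l\in\{\pm1\}^n$ by sampling each segment independently from the density of its type. All these draws are independent of the inputs and labels.

Define $f^l(x_t)=y_t\xi^l_t$, let $f^l$ vanish elsewhere, and set $\mathcal F=\{f^l:l\in\mathbb Z_m\}$. Using model $\iota_i$ on segment $i$ shows that

$$\mathbb E R\ge\varepsilon n-\mathbb E\sum_ty_t\hat y_t.\tag{13}$$

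All $\xi^l$ have the same law. Let $\xi$ denote one of them, and put

$$\mu_t=\mathbb E[\xi_t\mid\text{types},\xi_1,\dots,\xi_{t-1}].$$

Write $\mu^{(i)}$ for the restriction of $\mu$ to segment $i$. Two quantities control the proof:

$$\mathcal E=\big\|\max_i|\mu^{(i)}|\big\|_{2p},\qquad\gamma=\sup_{t,\psi}\big|\mathbb E[\xi_t\psi(\xi)]\big|.$$

The supremum is over functions $|\psi|\le1$ of at most $c-1$ coordinates other than $t$ in the segment of $t$.

### D.3 A Rule That Ignores the Models

A $c$-local functional becomes a function of $h\in\{\pm1\}^n$ when $f(x_t)$ is replaced by $h_t$ and all other values of $f$ by zero. For a history, let $\tau_j$ be the largest $t$ such that $x_t$ is listed in one of $\varphi_1,\dots,\varphi_j$. Set $\tau_j=1$ if there is no such $t$. Below, $h_t=y_t\xi_t$.

**Lemma 3.** *For each horizon $H$ there is a rule whose output $o_j\in[-1,1]$ depends only on $\varphi_1,g_1,\dots,g_{j-1},\varphi_j$ and on the labels $y_t$ with $t<\tau_j$, and which has the following property. For every fixed $y$ and every fixed history of length $j\le H$,*

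$$\Pr_\xi\Big[\sum_{s\le j}g_s\big(\varphi_s(h)-o_s\big)>\Delta\sqrt H\Big]\le e^{-p},\qquad\Delta=Cp^{3/2}\big(1+\mathcal E+\gamma\sqrt n\big).$$

*If $c=1$ and $\mathbb E e^{\langle z,\xi\rangle}\le e^{v|z|^2/2}$ for all $z\in\mathbb R^n$, the same holds with $\Delta=\sqrt{2vp}$ and a rule that uses no labels.*

*Proof.* **Construction.** For a history let $Z=\sum_jg_j\varphi_j(h)$, and define

$$\Phi=\max\big\{\mathbb E_\xi[w(\xi)Z]:\ 0\le w\le e^p,\ \mathbb E_\xi w=1\big\}.$$

Then $\Pr_\xi[Z>\Phi]\le e^{-p}$. Otherwise the normalized indicator of this event would be feasible and would give a value above $\Phi$. Moreover, $\Phi$ is convex and 1-Lipschitz in each $g_j$.

Consider a game whose position after $j$ steps consists of the history and the labels before $\tau_j$. An adversary moves by choosing $\varphi_{j+1}$ together with the labels $y_t$ for $\tau_j\le t<\tau_{j+1}$. Let $W_H$ be the maximum of $\Phi$ over the labels not yet chosen. Define backwards

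$$W_j=\sup_{\text{moves}}\tfrac12\big[W_{j+1}(g_{j+1}=1)+W_{j+1}(g_{j+1}=-1)\big].$$

The available moves do not depend on the $g$'s. Hence each $W_j$ remains convex and 1-Lipschitz in each of them. After a move, output

$$o_{j+1}=\tfrac12\big[W_{j+1}(g_{j+1}=1)-W_{j+1}(g_{j+1}=-1)\big]\in[-1,1].$$

Convexity gives $W_{j+1}\le W_j+g_{j+1}o_{j+1}$ for every $g_{j+1}\in[-1,1]$. Continuing with zero functionals shows that $\Phi\le W_j$ at every prefix. Therefore

$$\Phi\le W_0+\sum_{s\le j}g_so_s,$$

and it remains to prove $W_0\le\Delta\sqrt H$.

Unrolling the recursion, $W_0$ is the supremum of $\mathbb E_g\Phi$ over deterministic adaptive adversaries, where $g_1,\dots,g_H$ are fair signs. Fix such an adversary. It does not observe $\xi$ or the types. The objects $\varphi_j$, $\tau_j$ and $(y_t)_{t<\tau_j}$ are determined by $g_1,\dots,g_{j-1}$, and all of $y$ is determined by $g$.

**The general bound.** Hölder's inequality gives $\Phi\le e(\mathbb E_\xi|Z|^p)^{1/p}$. Hence $\mathbb E_g\Phi\le e\|Z\|_p$, where the norm is over all randomness.

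Since $h_{\tau_j}$ is a sign, we can write

$$\varphi_j(h)=\alpha_j(h)+h_{\tau_j}\beta_j(h).$$

Here $\alpha_j$ and $\beta_j$ are bounded by one and depend only on coordinates before $\tau_j$. Furthermore, $\beta_j$ is a convex combination of functions bounded by one, each depending on at most $c-1$ coordinates. Put $b_t=\sum_{j:\tau_j=t}g_j\beta_j(h)$. Then

$$Z=\sum_jg_j\alpha_j(h)+\sum_ty_t(\xi_t-\mu_t)b_t+\sum_{i=1}^SD_i,\qquad D_i=\sum_{t\in\text{segment }i}y_t\mu_tb_t.\tag{14}$$

*First sum.* Conditionally on $\xi$, the values $\alpha_j(h)$, $\beta_j(h)$ and $\tau_j$ are determined before $g_j$ is drawn. Thus the first sum and the vector $b\in\mathbb R^n$ are martingales in $j$, with increments of norm at most one. By F1,

$$\Big\|\sum_jg_j\alpha_j(h)\Big\|_p\le C\sqrt{pH},\qquad\|b\|_{2p}\le C\sqrt{pH}.$$

*Second sum.* Condition instead on $g$ and the types. Now $b_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. So the second sum is a martingale in $t$, with increments at most $2|b_t|$ in absolute value. By F2, its $p$-norm is at most $2p\|b\|_p\le Cp^{3/2}\sqrt H$.

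*Third sum.* Let $\mathbb E_i$ denote expectation conditional on $g$ and on the types and coordinates of $\xi$ in segments before $i$. For $t$ in segment $i$, define

$$\bar b_t=\mathbb E_i[\mu_tb_t]=\sum_{j:\tau_j=t}g_j\,\mathbb E_i[\xi_t\beta_j(h)].$$

The second equality holds because $\beta_j$ uses only coordinates before $t$.

By independence of the segments and the definition of $\gamma$, each coefficient $\mathbb E_i[\xi_t\beta_j(h)]$ has absolute value at most $\gamma$. It is a function of $\varphi_j$, $\tau_j$, the labels before $t$, and the coordinates of $\xi$ in earlier segments. Conditionally on $\xi$, it is therefore determined before $g_j$ is drawn. By F1,

$$\|\bar b\|_p\le C\gamma\sqrt{pH}.$$

Cauchy–Schwarz gives

$$\sum_i|\mathbb E_iD_i|\le\sqrt n\,|\bar b|,\qquad\Big(\sum_i(D_i-\mathbb E_iD_i)^2\Big)^{1/2}\le|b|\max_i|\mu^{(i)}|+\sqrt n\,|\bar b|.$$

The variables $D_i-\mathbb E_iD_i$ are martingale differences in $i$. By F2 and Cauchy–Schwarz again,

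$$\Big\|\sum_iD_i\Big\|_p\le p\,\mathcal E\|b\|_{2p}+p\sqrt n\,\|\bar b\|_p\le Cp^{3/2}\big(\mathcal E+\gamma\sqrt n\big)\sqrt H.$$

Adding the three bounds proves the first claim.

**The case $c=1$.** Modify the game so that all labels are chosen at the end. The resulting rule uses no labels.

Each $\varphi_j$ is now affine in $h$, with a coefficient vector of norm at most one. Thus $Z=z_0+\langle z,h\rangle$, where $\mathbb E_gz_0=0$ and $\mathbb E_g|z|\le\sqrt H$. For any $y$, any feasible $w$ and any $\lambda>0$, Jensen's inequality gives

$$\exp\big(\lambda\,\mathbb E_\xi[w\langle z,h\rangle]\big)\le e^p\,\mathbb E_\xi e^{\lambda\langle z,h\rangle}\le\exp\big(p+\lambda^2v|z|^2/2\big).$$

Optimizing $\lambda$ gives $\Phi\le z_0+\sqrt{2vp}\,|z|$. Hence $W_0\le\sqrt{2vpH}$. $\square$

### D.4 From the Rule to a Lower Bound

**Lemma 4.** *If the conclusion of Lemma 3 holds with $\Delta\le\sqrt\kappa/7$, then $R^*(c,Q)\ge\varepsilon n/2$.*

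*Proof.* Define a base learner by cutting each history into epochs of lengths $H=1,2,4,\dots$. In each epoch, start the rule of Lemma 3 afresh. If the regret within the epoch against some $f^l$ exceeds $\Delta\sqrt H$, *switch* to exponential weights on $\mathcal F$ for the rest of the epoch.

One step adds at most 2 to the regret. By F5, the regret on every history of length $j$ is therefore at most

$$3.5\big(\Delta+2+\sqrt{2\ln m}\big)\sqrt j\le\sqrt{\kappa j}.$$

So A2 holds for every realization of the instance.

Compare the true run of an algorithm with an *ideal run*, in which the base learner never switches. In the ideal run, almost surely no call lists an input $x_t$ before it is presented. Indeed, up to the first such call, everything the algorithm has seen is independent of the future inputs, and their distribution is continuous.

Consequently, the answers received before predicting $\hat y_t$ use only $y_1,\dots,y_{t-1}$. It follows that $\mathbb E\sum_ty_t\hat y_t=0$ in the ideal run.

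The ideal run is also independent of all $\xi^l$. Condition on the inputs, the labels and the algorithm's random bits. This fixes the at most $Q$ states that it creates. By Lemma 3 and a union bound, the probability that any of them triggers a switch is at most $Qme^{-p}=m/Q$. Outside this event the two runs coincide.

In the true run, therefore,

$$\mathbb E\sum_ty_t\hat y_t\le2nm/Q\le1/4.$$

By (13) and averaging, some fixed instance forces expected regret at least $\varepsilon n-1/4$. Together with $R^*\ge1$ from (11), this proves the lemma. $\square$

### D.5 Proof of the Lower Bound in Theorem 1

Take $\pi_0\equiv1$. Regard the type of a segment as a variable $\sigma\in\{-1,0,1\}$. For all real $s$,

$$\mathbb Ee^{s\sigma}=1+\frac2m(\cosh s-1)\le\exp\big(2s^2/\ln m\big).$$

For $|s|\le\frac12\ln m$, this follows from $\cosh s-1\le s^2e^{|s|}/2$ and $\sqrt m\ge\ln m$. For larger $|s|$, it follows from $\mathbb Ee^{s\sigma}\le e^{|s|}$.

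Given the types, the coordinates of $\xi$ are independent with means $\varepsilon\sigma$. Apply Hoeffding's lemma conditionally on the types, and then the last display and Cauchy–Schwarz on each segment. This verifies the hypothesis of the second part of Lemma 3 with

$$v=1+4\varepsilon^2L/\ln m.$$

Choose $\varepsilon^2=\min\{1,\kappa\ln m/(800pL)\}$. Then $\Delta^2=2vp\le2p+\kappa/100\le\kappa/49$. Lemma 4 gives

$$R^*(1,Q)\ge\frac1C\min\Big\{n,\sqrt{nS\kappa\ln m/\ln Q}\Big\}.$$

Combining this with (12) proves the bound. The rule used here needs no labels, so neither this argument nor (11) and (12) depends on the order of the clients. $\square$

### D.6 Proof of the Lower Bound in Theorem 3

Let $\kappa'=\kappa/(C_1p^3)$ for a sufficiently large absolute constant $C_1$. By A3, $\kappa'\ge p^2$. Set

$$U'=m\sqrt{n\kappa'},\qquad\varepsilon_0=\frac{\mathcal R_c(\kappa')}{3n},\qquad\varepsilon=\frac{\varepsilon_0}{8\sqrt p}.$$

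Every term in (4) is homogeneous in $\kappa$ of degree between $0$ and $1/2$. Hence $\varepsilon n\ge\mathcal R_c(\kappa)/(Cp^2)$.

If $n\varepsilon_0\le2\sqrt{nS}$, the theorem follows from (11). Assume otherwise, so that $L\varepsilon_0^2>4$. By Lemmas 3 and 4, it suffices to choose $\pi_0$ so that

$$\mathcal E\le C\sqrt{\kappa'},\qquad\gamma\sqrt n\le4\sqrt{\kappa'},\tag{15}$$

with $C$ independent of $C_1$.

**The first condition holds whenever $\frac12\le\pi_0\le\frac32$.** On a segment of type $\pm$, we have $|\mu^{(i)}|=\varepsilon\sqrt L\le\sqrt{\kappa'}$.

For type $0$, let $X_t$ be the conditional expectation of $\pi_0$ given the first $t$ coordinates, under the uniform measure. Then $X_t=X_{t-1}(1+\mu_t\xi_t)$, so $|\mu_t|\le2|X_t-X_{t-1}|$. Since $|X_L-1|\le1/2$, F2 bounds the $2p$-norm of $|\mu^{(i)}|$ by $2p$ under the uniform measure.

Changing the measure to $\pi_0$ and taking a maximum over segments costs a factor of at most $(3S/2)^{1/(2p)}\le e$. Thus $\mathcal E\le\sqrt{\kappa'}+2ep\le7\sqrt{\kappa'}$.

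**The second condition.** If $n\varepsilon_0\le U'$, take $\pi_0\equiv1$. Then $\gamma\le2\varepsilon/m\le2\sqrt{\kappa'/n}$, as required.

Now suppose $n\varepsilon_0>U'$. Let $q$ be the least positive integer such that

$$m^{1/(2q)}\sqrt{nS}<n\varepsilon_0.$$

It exists because $n\varepsilon_0>2\sqrt{nS}$. Let $P_j$ be the elementary symmetric polynomial of degree $j$ in the $L$ coordinates of a segment. Then $\frac12(\pi_++\pi_-)=\sum_{j\ge0}\varepsilon^{2j}P_{2j}$. We choose $\pi_0$ to cancel the low-degree part

$$\Gamma=\sum_{j=1}^{q-1}\varepsilon^{2j}P_{2j}.$$

Norms and expectations in this construction refer to the uniform measure.

If $q=1$, take $\pi_0\equiv1$. If $q\ge2$, minimality gives $4<L\varepsilon_0^2\le m^{1/(q-1)}$, and in particular $m>4$. Since $\|P_{2j}\|_2\le L^j$, F3 yields

$$\|\Gamma\|_p\le\sum_{j=1}^{q-1}(pL\varepsilon^2)^j\le m\sum_{j\ge1}64^{-j}=\frac m{63}.$$

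Let $a=(m-2)/8\ge m/16$ and $\Gamma'=\Gamma\,\mathbf 1\{|\Gamma|\le a\}$. Then

$$\|\Gamma-\Gamma'\|_1\le a\big(\|\Gamma\|_p/a\big)^p\le ae^{-p}.$$

Because $\mathbb E\Gamma=0$, the same bound holds for $|\mathbb E\Gamma'|$. Define

$$\pi_0=1-\frac{2(\Gamma'-\mathbb E\Gamma')}{m-2}.$$

This is a density with values in $[\frac12,\frac32]$.

For either choice of $\pi_0$, the density of $\xi$ on a segment is

$$\frac{\pi_++\pi_-}m+\Big(1-\frac2m\Big)\pi_0=1+\frac2m\sum_{j\ge q}\varepsilon^{2j}P_{2j}+\delta,\qquad\|\delta\|_1\le e^{-p}\le\frac1n.$$

Expand the function $\psi$ in the definition of $\gamma$ in the Fourier basis. Only its coefficients of degree at least $2q-1$ contribute to the middle term. Parseval's identity and Cauchy–Schwarz give

$$\gamma\le\frac{2\varepsilon}m\Big(\sum_{j\ge2q-1}\binom{c-1}j\varepsilon^{2j}\Big)^{1/2}+\frac1n.\tag{16}$$

If $2q>c$, the sum vanishes and (15) holds.

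If $2q\le c$, then $q$ is allowed in (4), so

$$3n\varepsilon_0\le m^{\frac1{2q}}\sqrt{nS}+U'+V^{1-\frac1{2q}}(U')^{\frac1{2q}}.$$

The first two terms are each less than $n\varepsilon_0$, so the third is at least $n\varepsilon_0$. It is a weighted geometric mean of $V$ and $U'$, and $U'<n\varepsilon_0$. Hence $V\ge n\varepsilon_0$. These two facts say that

$$c\varepsilon_0^2\le1,\qquad\varepsilon_0\big(\sqrt c\,\varepsilon_0\big)^{2q-1}\le U'/n.$$

The sum in (16) is therefore at most $(e-1)(c\varepsilon^2)^{2q-1}$. Since $\varepsilon\le\varepsilon_0$,

$$\gamma\le\frac{3U'}{mn}+\frac1n\le4\sqrt{\kappa'/n}.$$

This proves (15). Lemma 4 now gives $R^*(c,Q)\ge\varepsilon n/2\ge\mathcal R_c(\kappa)/(C\ln^2Q)$. $\square$
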